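\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\sloppy

\title{Which Two-Input Functions Have Finite, Perfectly Secure Three-Party Protocols\\ with One Corrupted Party}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Two parties hold inputs from finite sets, and a third is to learn a deterministic function of these inputs with perfect security, although any one of the three may deviate arbitrarily. The functions for which this can be done by a finite protocol (one with bounded rounds and message lengths) are completely characterized. The criterion is stated through a single conditional independence relation and can be tested in time polynomial in the size of the function table. Every function that meets it has a protocol with three messages, although these may be very long. A function that fails it has no finite protocol, even with a broadcast channel. As consequences, a Boolean function that depends on both inputs is feasible exactly when some full-support product distribution makes its value independent of each input, a Latin square is feasible exactly when it is a relabeled group table, and the quadratic distance between nonbinary sequences is infeasible.
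\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Secure multiparty computation asks a group of parties to reproduce, by exchanging messages, the service of a trusted party that collects their inputs and returns a function value. Security is \emph{perfect} if the reproduction is exact against adversaries of unlimited power. Every function can be computed with perfect security when fewer than a third of the parties deviate~\cite{BGW,CCD}. Three parties with one active corruption form the smallest honest-majority case that this result leaves out. We consider the version in which Alice holds $x$, Bob holds $y$, and Charlie alone must obtain $f(x,y)$.

Wang, Ishwar, and Rane~\cite{WIR} gave information-theoretic conditions that are equivalent to the perfect security of a given \emph{protocol} in this setting, and used them to verify a three-message protocol for Hamming distance. Their conditions range over all deviations from that protocol, and do not say for which \emph{functions} a secure protocol exists. They left that question open, including the special case of quadratic distance.

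More is known when a negligible error is tolerated. With a broadcast channel, every function is then computable~\cite{RB}. Without one, a line of work~\cite{CHOR,ACOS} led to the result closest to ours, due to Alon and Omri~\cite{AO}. They characterize the three-party functions with a single, inputless receiver that can be computed with computational security. Their condition asks, in essence, for the distributions of Lemma~\ref{lem:fallback} below without any requirement on their supports. It holds for AND and for every Latin square. Agarwal, Anand, and Prabhakaran~\cite{AAP} study a different problem, in which the receiver may collude with input holders, and obtain a necessary algebraic condition and a stronger sufficient one. To our knowledge, the question of~\cite{WIR} about perfect security has remained open, even for Boolean functions.

We answer it for all deterministic functions on finite sets, with protocols understood to have bounded rounds and message lengths. Call the distribution of a pair of dummy inputs $(X',Y')$ \emph{neutral} if the two cross values $f(x,Y')$ and $f(X',y)$ together reveal nothing about $(x,y)$ beyond $f(x,y)$. We show that $f$ has a secure protocol if and only if some neutral distribution has full support and the laws of $f(X',Y')$ under neutral distributions span all real functions on the range of $f$. The resulting class is strictly smaller than the one for negligible error: it excludes AND and every Latin square that does not come from a group. It is not enlarged by broadcast, and the message pattern of the Hamming distance protocol of~\cite{WIR} suffices for all of it. The result concerns feasibility, and we make no claim that the messages are short.

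Several earlier ideas enter the proofs. The converse splices attacks by different parties into a cycle, as in the hexagon argument of~\cite{FLM} and its uses in~\cite{CHOR,AO}. To this it adds an obstruction that comes from the trace of a nilpotent matrix. The protocol has the form of a private simultaneous messages scheme~\cite{FKN}, and hides positions by shuffling, as in~\cite{WIR}. It compares restrictions of a polynomial, as in verifiable secret sharing~\cite{BGW} and low-degree testing~\cite{RS}. The idea of absorbing a small error into the interior of the convex set of ideal attacks is taken from Asharov~\cite{Ash} and Alon and Paskin-Cherniavsky~\cite{APC}. Those works assume that this set is full-dimensional. Here it usually is not, and most of our effort goes into keeping the error of either input holder exactly within its affine hull.

Section~\ref{sec:cond} states the characterization and proves that its conditions are necessary. Section~\ref{sec:prot} constructs the protocol and proves it secure against both active and passive behavior. Section~\ref{sec:ex} evaluates the conditions for Boolean functions, Latin squares, and the Hamming and quadratic distances.

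%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Information-Theoretic Feasibility Conditions}\label{sec:cond}

This section fixes the model, states the main theorem, and proves its converse part after translating the conditions into linear algebra. Throughout, $\cX$, $\cY$, and $\cZ$ are finite nonempty sets, and $f:\cX\times\cY\to\cZ$ is onto.

\subsection{Protocols and Security}

The parties have independent local randomness and communicate in synchronous rounds over private, authenticated pairwise links. There is no broadcast channel unless we say so. All protocols are \emph{finite}: the number of rounds is bounded, and each message comes from a finite alphabet. Local randomness and computation are unrestricted. Honest Alice and Bob output nothing, and Charlie's output is denoted by $W$.

\begin{defn}[Active Security]\label{def:active}
A protocol for $f$ is \emph{actively secure} if the following hold.
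\begin{itemize}
\item \emph{(Correctness)} If all parties are honest, then $W=f(x,y)$ with probability one, for all $(x,y)$.
\item \emph{(Security against Alice)} For every algorithm that replaces Alice's and produces an output $O$, there is a channel from $x$ to a pair $(\overline{O},\overline{X})$, with $\overline{X}\in\cX$, such that $(O,W)$ has the law of $(\overline{O},f(\overline{X},y))$ for all $(x,y)$.
\item \emph{(Security against Bob)} The same holds with the roles of Alice and Bob exchanged.
\item \emph{(Security against Charlie)} For every algorithm that replaces Charlie's, the law of its output depends on $(x,y)$ only through $f(x,y)$.
\end{itemize}
We call $f$ \emph{feasible} if it has a finite, actively secure protocol.
\end{defn}

This is the real versus ideal definition of~\cite{WIR}, written out for each party. There the ideal attack may depend on the input distribution. That makes no difference, because the ideal attack for a full-support distribution works for every input pair.

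\begin{defn}[Passive Security]
A correct protocol is \emph{passively secure} if, in honest executions, the laws of the views of Alice, Bob, and Charlie depend only on $x$, on $y$, and on $f(x,y)$, respectively.
\end{defn}

\subsection{Feasibility Conditions for Active Security}

\begin{defn}[Neutral Distribution]
A distribution $P$ on $\cX\times\cY$ is \emph{neutral} if, for $(X',Y')\sim P$, the law of $(f(x,Y'),f(X',y))$ depends on $(x,y)$ only through $f(x,y)$. Equivalently,
\[
I\big(f(X,Y'),f(X',Y)\,;\,X,Y \,\big|\, f(X,Y)\big)=0,
\]
where $(X,Y)$ is uniform and independent of $(X',Y')$.
\end{defn}

\begin{thm}\label{thm:main}
For a function $f$ from $\cX\times\cY$ onto $\cZ$, with all three sets finite, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a finite, actively secure protocol for $f$, possibly using a broadcast channel.
\item[(ii)] Both of these conditions hold:
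\begin{itemize}
\item \emph{(Support)} Some neutral distribution has full support on $\cX\times\cY$.
\item \emph{(Span)} The laws of $f(X',Y')$, as the law of $(X',Y')$ ranges over the neutral distributions, span $\mathbb{R}^{\cZ}$.
\end{itemize}
\item[(iii)] There is a finite protocol for $f$, both actively and passively secure, that consists of one message from Alice to Bob followed by one message from each of them to Charlie.
\end{enumerate}
Given the table of $f$, statement (ii) can be decided in time polynomial in $|\cX||\cY|$.
\end{thm}

We prepare for the proof by writing (ii) in matrix form. Let $F_z$ be the $\cX\times\cY$ matrix with entries $F_z(x,y)=\one[f(x,y)=z]$. The real span $\cF$ of these matrices consists of all matrices whose $(x,y)$ entry depends only on $f(x,y)$. Define
\[
\cG:=\{G\in\mathbb{R}^{\cY\times\cX}: FGF'\in\cF \text{ for all } F,F'\in\cF\}.
\]
Applying the defining property twice gives
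\begin{equation}\label{eq:GFG}
GFG'\in\cG \quad\text{for } G,G'\in\cG,\ F\in\cF .
\end{equation}
Regard a distribution $P$ as the $\cY\times\cX$ matrix whose $(y',x')$ entry is the probability of $(x',y')$. Then
\begin{equation}\label{eq:cross}
(F_aPF_c)(x,y)=\Pr[f(x,Y')=a,\ f(X',y)=c],
\end{equation}
and $\tr(PF_z)=\Pr[f(X',Y')=z]$. In particular, $P$ is neutral exactly when $P\in\cG$. Consider the two conditions
\begin{itemize}
\item[(A)] $\cG$ contains a matrix with all entries positive;
\item[(B)] every nonzero $F\in\cF$ has $\tr(GF)\neq0$ for some $G\in\cG$.
\end{itemize}
Condition (A) is the support condition. The space $\cG$ is defined by rational linear equations, so under (A) it contains a positive rational matrix. Adding a large multiple of this matrix makes any element of $\cG$ positive. Hence, under (A), $\cG$ is spanned by rational neutral distributions, and the span condition is the same as (B). Thus (ii) is equivalent to (A) and (B) together.

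The next lemma adapts a standard argument about the radical of a matrix algebra. We use the fact that a real matrix is nilpotent if all its positive powers have trace zero.

\begin{lem}\label{lem:rad}
Suppose that every nonzero $F\in\cF$ has $FGF\neq0$ for some $G\in\cG$. Then (B) holds.
\end{lem}

\begin{IEEEproof}
Let $\cF_0$ be the set of $F\in\cF$ with $\tr(GF)=0$ for all $G\in\cG$. Let $\mathcal{E}$ be the span of the products $FG$ with $F\in\cF_0$ and $G\in\cG$. By~(\ref{eq:GFG}), $\mathcal{E}$ is closed under multiplication. Its elements all have trace zero, so they are all nilpotent. By Levitzki's theorem, a multiplicatively closed set of nilpotent matrices is simultaneously strictly triangularizable~\cite{RR}. Hence all sufficiently long products of elements of $\mathcal{E}$ vanish.

If $\cF_0\neq\{0\}$, choose a nonzero product $F=E_1\cdots E_kF'$, with $E_i\in\mathcal{E}$ and $F'\in\cF_0$, for which $k\geq0$ is as large as possible. Then $F\in\cF$, and for every $G\in\cG$,
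\[
FGF=E_1\cdots E_k\,(F'G)\,E_1\cdots E_k\,F'=0,
\]
since this product has $2k+1>k$ factors from $\mathcal{E}$. This contradicts the hypothesis.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Clearly (iii) implies (i).

\emph{(Necessity)} Assume (i). Write $\rho$, $\alpha$, and $\beta$ for complete transcripts of the links Alice--Bob, Alice--Charlie, and Bob--Charlie. If there is a broadcast channel, append its transcript to each of the three.

Let $A_x(\alpha,\rho)$ be the probability that honest Alice, given input $x$ and fed the incoming messages recorded in $(\alpha,\rho)$, sends the outgoing messages recorded there. Define $B_y(\rho,\beta)$ in the same way for Bob. Define $C_w(\beta,\alpha)$ in the same way for Charlie, requiring also that he outputs $w$. An entry whose two arguments disagree about the broadcasts is zero. These are finite matrices. As the parties' coins are independent, an honest execution satisfies
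\begin{equation}\label{eq:fact}
\Pr[\rho,\alpha,\beta,w\,|\,x,y]=A_x(\alpha,\rho)B_y(\rho,\beta)C_w(\beta,\alpha).
\end{equation}

Fix a pair $(\alpha,\rho)$ that agrees about the broadcasts. Let Alice ignore her input and what she receives, send the messages recorded in this pair, and output the transcripts she actually observes. The probability that she outputs $(\alpha,\rho)$ and Charlie outputs $w$ is $(B_yC_w)(\rho,\alpha)$. Let $\Lambda_x(\rho,\alpha)$ be the probability that the corresponding ideal attack, run on some fixed input, produces $\overline{O}=(\alpha,\rho)$ and $\overline{X}=x$. For all other pairs, set $\Lambda_x(\rho,\alpha)=0$. Security against Alice gives the first identity below. The same deviation by Bob and by Charlie gives the other two:
\begin{align}
B_yC_w&=\textstyle\sum_{x}F_w(x,y)\,\Lambda_x, \label{eq:BC}\\
C_wA_x&=\textstyle\sum_{y}F_w(x,y)\,K_y, \label{eq:CA}\\
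A_xB_y&=N_{f(x,y)}. \label{eq:AB}
\end{align}
Here $\Lambda_x$, $K_y$, and $N_z$ are nonnegative matrices. Correctness and~(\ref{eq:fact}) give
\begin{equation}\label{eq:corr}
\tr(N_zC_w)=\one[z=w].
\end{equation}

We may assume that $\Lambda_x(\rho,\alpha)>0$ whenever $(\rho,\alpha)$ has positive probability in an honest execution in which Alice has input $x$. To see this, fix a pair $(\rho,\alpha)$ for which $\cX_0:=\{x:A_x(\alpha,\rho)>0\}$ is nonempty, and put $\eta:=\sum_x\Lambda_x(\rho,\alpha)$. By~(\ref{eq:BC}), $\sum_w(B_yC_w)(\rho,\alpha)=\eta$ for every $y$. For $x\in\cX_0$, correctness forces every term with $w\neq f(x,y)$ to vanish. Therefore
\[
(B_yC_w)(\rho,\alpha)=\eta\,F_w(x,y)\quad\text{for all } x\in\cX_0,\ y,\ w.
\]
So we can reset $\Lambda_x(\rho,\alpha)$ to $\eta\,\one[x\in\cX_0]/|\cX_0|$ without disturbing~(\ref{eq:BC}). If $(\rho,\alpha)$ occurs in an honest execution, then $\eta>0$, as required. We adjust the matrices $K_y$ in the same way.

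For any real matrix $M$ with entries indexed by $(\alpha,\beta)$, define
\[
G_M(y,x):=\tr(\Lambda_xMK_y).
\]
By~(\ref{eq:BC})--(\ref{eq:AB}),
\begin{align}
&(F_aG_MF_c)(x,y)\nonumber\\
&\quad=\sum_{x',y'}F_a(x,y')\tr(\Lambda_{x'}MK_{y'})F_c(x',y)\nonumber\\
&\quad=\tr(B_yC_cMC_aA_x)=\tr(N_{f(x,y)}C_cMC_a).\label{eq:key}
\end{align}
The last expression depends on $(x,y)$ only through $f(x,y)$, so $G_M\in\cG$.

Take $M$ to be the all-one matrix. For each $(x,y)$, any honest execution on these inputs contributes a positive term $\Lambda_x(\rho,\alpha)K_y(\beta,\rho)$ to $G_M(y,x)$, and no term is negative. This proves (A).

Next, suppose that $F=\sum_zt_zF_z$ satisfies $FGF=0$ for all $G\in\cG$, and put $C:=\sum_zt_zC_z$. By~(\ref{eq:key}), $\tr(MCN_zC)=0$ for all $M$ and $z$, so $CN_zC=0$. Thus $(N_zC)^2=0$, and a nilpotent matrix has trace zero. By~(\ref{eq:corr}), $t_z=\tr(N_zC)=0$ for every $z$, so $F=0$. Lemma~\ref{lem:rad} now yields (B), and (ii) follows.

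\emph{(Sufficiency)} That (ii) implies (iii) is Theorem~\ref{thm:prot}, which is proved in Section~\ref{sec:prot}.

\emph{(Decidability)} The space $\cG$ is the solution set of at most $|\cZ|^2|\cX||\cY|$ linear equations with coefficients in $\{0,\pm1\}$. Condition (A) asks for a solution with all entries at least one, which is a linear program. Condition (B) asks whether the map $G\mapsto(\tr(GF_z))_{z}$ has rank $|\cZ|$ on $\cG$.
\end{IEEEproof}

The trace argument uses the finiteness of the matrices. We make no claim about protocols of unbounded length that only terminate with probability one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{A Secure Protocol for Every Feasible Function}\label{sec:prot}

Throughout this section, $f$ satisfies (A) and (B). The protocol {\bf CrossEval} has three ingredients. The first is a fallback output distribution, which either input holder could induce by choosing a random input. The second is an encoding of the inputs under which any false message acts as a linear combination of true inputs, possibly with negative weights. The third is a test that scales down the effect of a false message by a factor whose mean does not depend on the honest input. Once the negative weights are small, the fallback distribution absorbs them.

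Following~\cite{AO}, call two rows of the table of $f$ adjacent if they contain a common value, and call the connected components \emph{row classes}. Define \emph{column classes} likewise. The value $f(x,y)$ determines the class $S\subseteq\cX$ of $x$ and the class $T\subseteq\cY$ of $y$. We write $e_i$ for the unit vector at $i$, and $\langle D\rangle$ for the sum of the entries of a vector $D$.

\begin{lem}\label{lem:fallback}
There are rational distributions $Q_S$ with support $S$, $R_T$ with support $T$, and $\mu_{ST}$ with support $f(S\times T)$, such that for all classes $S,T$ and all $x\in S$, $y\in T$,
\[
\sum_{x'\in S}Q_S(x')\,e_{f(x',y)}=\mu_{ST}=\sum_{y'\in T}R_T(y')\,e_{f(x,y')}.
\]
\end{lem}

\begin{IEEEproof}
Let $(X',Y')$ have a rational neutral distribution of full support. Let $Q_S$ be the law of $X'$ given $X'\in S$, and $R_T$ the law of $Y'$ given $Y'\in T$. Let $\mu_{ST}$ be the law of $f$ under $Q_S\times R_T$.

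By neutrality, $f(x,Y')$ has the same law for adjacent rows $x$, and hence for all $x\in S$. The event $Y'\in T$ is the event $f(x,Y')\in f(\cX\times T)$. So the conditional law of $f(x,Y')$ given this event is also the same for all $x\in S$. Averaging over $x\sim Q_S$ identifies it as $\mu_{ST}$. The other equality is symmetric.
\end{IEEEproof}

\begin{lem}\label{lem:enc}
There are a finite set of keys $r$, encodings $u(r,x)$ and $v(r,y)$ with disjoint finite ranges $\cU$ and $\cV$, and a decoder $D:\cU\times\cV\to\mathbb{Q}^{\cZ}$ with the following properties.
\begin{enumerate}
\item[(a)] Each encoding includes the class of its input. If $u$ and $v$ have classes $S$ and $T$, then $D(u,v)$ vanishes outside $f(S\times T)$.
\item[(b)] For uniform $r$, the law of $(u(r,x),v(r,y))$ depends only on $f(x,y)$.
\item[(c)] $D(u(r,x),v(r,y))=e_{f(x,y)}$ for all $r,x,y$.
\item[(d)] For every $r$ and every $u\in\cU$ of class $S$, there is $\lambda_{r,u}\in\mathbb{R}^S$ such that, for all $y\in\cY$,
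\[
D(u,v(r,y))=\textstyle\sum_{x\in S}\lambda_{r,u}(x)\,e_{f(x,y)}.
\]
For every $r$ and every $v\in\cV$ of class $T$, there is $\lambda_{r,v}\in\mathbb{R}^T$ such that, for all $x\in\cX$,
\[
D(u(r,x),v)=\textstyle\sum_{y\in T}\lambda_{r,v}(y)\,e_{f(x,y)}.
\]
\end{enumerate}
\end{lem}

\begin{IEEEproof}
\emph{(Algebraic preparation)} By (B), there are rational matrices $G_z\in\cG$ with $\tr(G_zF_w)=\one[z=w]$. Every $F\in\cF$ then satisfies
\begin{equation}\label{eq:dual}
F=\textstyle\sum_z\tr(G_zF)F_z,\qquad F(x,y)=\tr(G_{f(x,y)}F).
\end{equation}
Form the Casimir elements
\[
\Gamma:=\textstyle\sum_aF_aG_a,\qquad \Gamma':=\textstyle\sum_aG_aF_a .
\]
The maps $F\mapsto\Gamma F$ and $F\mapsto F\Gamma'$ send $\cF$ to itself. For any matrix $L$ with $L\cF\subseteq\cF$, let $\chi(L)$ be the trace of the operator $F\mapsto LF$ on $\cF$. By~(\ref{eq:dual}),
\[
\chi(L)=\textstyle\sum_a\tr(G_aLF_a)=\tr(\Gamma L).
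\]

We claim that $F\mapsto\Gamma F$ is invertible on $\cF$. Suppose that $\Gamma F=0$, take $G\in\cG$, and put $L:=FG$. Then $\chi(L^k)=\tr(\Gamma L^k)=0$ for all $k\geq1$, so $L$ acts nilpotently on $\cF$. Thus $L^kF=0$ for some $k$, and $L^{k+1}=L^kFG=0$. It follows that $\tr(GF)=\tr L=0$. As $G$ was arbitrary, (B) gives $F=0$. The same argument with right multiplication and $L:=GF$ shows that $F\mapsto F\Gamma'$ is invertible on $\cF$.

Next, if $L\cF\subseteq\cF$, $F\in\cF$, and $G\in\cG$, then
\[
\tr(G\,\Gamma LF)=\chi(L\cdot FG)=\chi(FG\cdot L)=\tr(G\,L\Gamma F).
\]
So $\Gamma LF=L\Gamma F$, again by (B).

By the Cayley--Hamilton theorem, the inverses of the two maps are multiplications by rational polynomials $\Delta$ in $\Gamma$ and $\Delta'$ in $\Gamma'$. Thus, for $F\in\cF$ and $L\cF\subseteq\cF$,
\begin{equation}\label{eq:Delta}
\Delta F\in\cF,\qquad \Gamma\Delta F=F,\qquad \Delta LF=L\Delta F.
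\end{equation}
Also, $F=F\Gamma'\Delta'=\sum_aFG_a(F_a\Delta')$, where $F_a\Delta'\in\cF$. Let $P_1,\dots,P_d$ be rational neutral distributions that span $\cG$. Expanding each $G_a$ in terms of them gives rational matrices $H_1,\dots,H_d\in\cF$ with
\begin{equation}\label{eq:unit}
\textstyle\sum_{b=1}^dFP_bH_b=F\quad\text{for all }F\in\cF.
\end{equation}

\emph{(Construction)} Let $\ell$ be a common denominator of the entries of $P_1,\dots,P_d$. A key $r$ is an array of pairs $(x'_{bk},y'_{bk})\in\cX\times\cY$, for $b\leq d$ and $k\leq\ell$, whose $b$th row has empirical distribution exactly $P_b$. The encoding $u(r,x)$ consists of the class of $x$ and the values $u_{bk}=f(x,y'_{bk})$. The encoding $v(r,y)$ consists of the class of $y$ and the values $v_{bk}=f(x'_{bk},y)$. We tag the encodings so that their ranges are disjoint. Put
\[
\phi_w(b,a,c):=\tr(G_cH_bG_a\Delta F_w),
\]
and let $\widetilde{D}(u,v)$ be the vector whose $w$th entry is $\sum_{b,k}\phi_w(b,u_{bk},v_{bk})/\ell$. Obtain $D(u,v)$ from $\widetilde{D}(u,v)$ by setting the entries outside $f(S\times T)$ to zero, where $S$ and $T$ are the classes of $u$ and $v$. Then (a) holds.

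\emph{(Privacy and correctness)} By~(\ref{eq:cross}), the pair $(a,c)$ occurs exactly $\ell\,(F_aP_bF_c)(x,y)$ times among the pairs $(u_{bk},v_{bk})$, $k\leq\ell$. By neutrality, these counts depend only on $f(x,y)$. For uniform $r$, the rows are independent and each is in uniformly random order. Since $f(x,y)$ also determines the two classes, (b) follows.

The same counts show that the $w$th entry of $\widetilde{D}(u(r,x),v(r,y))$ is the $(x,y)$ entry of
\begin{align*}
\sum_{a,b,c}\phi_w(b,a,c)\,F_aP_bF_c
&=\sum_{a,b}F_aP_bH_bG_a\Delta F_w\\
&=\sum_aF_aG_a\Delta F_w=F_w .
\end{align*}
The three steps use~(\ref{eq:dual}) for $H_bG_a\Delta F_w\in\cF$, then~(\ref{eq:unit}), and then~(\ref{eq:Delta}). This proves (c).

\emph{(Linearity)} By~(\ref{eq:dual}),
\begin{align*}
\phi_w(b,a,f(x',y))&=(H_bG_a\Delta F_w)(x',y)\\
&=\textstyle\sum_x(H_bG_a\Delta)(x',x)\,F_w(x,y).
\end{align*}
The coefficients depend on neither $w$ nor $y$. Summing over the positions $(b,k)$ shows that $\widetilde{D}(u,v(r,y))=\sum_{x\in\cX}\lambda(x)e_{f(x,y)}$, where $\lambda$ depends only on $r$ and $u$. Passing from $\widetilde{D}$ to $D$ deletes exactly the terms with $x\notin S$. This gives the first half of (d).

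For the second half, cyclicity of the trace and~(\ref{eq:Delta}) with $L=F_wG_c$ give $\phi_w(b,a,c)=\tr(G_aF_wG_c\Delta H_b)$. Hence, by~(\ref{eq:dual}),
\[
\phi_w(b,f(x,y'),c)=\textstyle\sum_yF_w(x,y)\,(G_c\Delta H_b)(y,y'),
\]
and we conclude in the same way.
\end{IEEEproof}

Let $\cU_r:=\{u(r,x):x\in\cX\}$ and $\cV_r:=\{v(r,y):y\in\cY\}$. Let $\cH:=\bigcup_r\,\cU_r\times\cV_r$ be the set of pairs that honest parties can produce. Fix the vectors in Lemma~\ref{lem:enc}(d), taking $\lambda_{r,s}$ to be a unit vector whenever $s\in\cU_r\cup\cV_r$. This is possible by Lemma~\ref{lem:enc}(c).

Let $\gamma$ be the largest $\ell_1$ norm among the finitely many vectors $\lambda_{r,s}$ and $D(u,v)$. Let $\delta$ be the smallest nonzero entry of the distributions in Lemma~\ref{lem:fallback}. Put $\Omega:=\cU\cup\cV\cup\{*\}$, where $*$ is a new symbol, and $m:=|\Omega|$. Choose a prime $q$ so large that
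\[
\epsilon:=m/q\leq\delta/(2\gamma).
\]

Let $\cP$ be the space of multilinear polynomials over $\mathbb{F}_q$, of degree at most $m-2$, in the variables $(\xi_s)_{s\in\Omega}$. For $p\in\cP$ and distinct $s,t\in\Omega$, the \emph{label} $p[s,t]=p[t,s]$ is the coefficient of $\prod_{j\neq s,t}\xi_j$. Since $p$ has no term of degree $m-1$, fixing $\xi_s$ preserves the labels that involve $s$:
\begin{equation}\label{eq:label}
(p|_{\xi_s=\sigma})[s,t]=p[s,t].
\end{equation}
For a key $r$, let $\cP_r$ be the set of $p\in\cP$ such that
\begin{align*}
p[s,*]&=\one[s\notin\cU_r\cup\cV_r], && s\in\cU\cup\cV,\\
p[u,v]&=\one[v\in\cV_r,\ (u,v)\notin\cH], && u\in\cU,\ v\in\cV.
\end{align*}
All other coefficients are unconstrained.

\medskip
\noindent The steps of {\bf CrossEval} are these.
\begin{enumerate}
\item Alice draws a uniform key $r$ and a uniform $p\in\cP_r$, and sends $(r,p)$ to Bob.
\item Alice sets $u:=u(r,x)$ and privately draws a uniform $\sigma\in\mathbb{F}_q$. She sends Charlie $(u,\sigma,g)$, where $g:=p|_{\xi_u=\sigma}$.
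\item Bob sets $v:=v(r,y)$ and privately draws a uniform $\tau\in\mathbb{F}_q$. He sends Charlie $(v,\tau,h)$, where $h:=p|_{\xi_v=\tau}$.
\item Charlie computes the fraction $\kappa$ of points of $\mathbb{F}_q^{\Omega\setminus\{u,v\}}$ at which $g|_{\xi_v=\tau}$ and $h|_{\xi_u=\sigma}$ agree.
\item With $S,T$ the classes of $u,v$ and with $D:=D(u,v)$, Charlie draws $W$ from
\begin{equation}\label{eq:out}
\mu_{ST}+\kappa\,\big(D-\langle D\rangle\,\mu_{ST}\big).
\end{equation}
\end{enumerate}

A receiver replaces a missing or ill-formed message by a fixed well-formed one. The message $(r,p)$ is well-formed if $r$ is a key and $p\in\cP_r$. The message $(u,\sigma,g)\in\cU\times\mathbb{F}_q\times\cP$ is well-formed if $g$ does not involve $\xi_u$ and
\[
g[u,*]=0,\qquad g[u,v']=0\ \text{ for all } v'\in\cV.
\]
The message $(v,\tau,h)\in\cV\times\mathbb{F}_q\times\cP$ is well-formed if $h$ does not involve $\xi_v$ and
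\[
h[v,*]=0,\qquad h[u',v]=\one[(u',v)\notin\cH]\ \text{ for all } u'\in\cU.
\]
Honest messages are well-formed, by~(\ref{eq:label}) and the inclusion $\cU_r\times\cV_r\subseteq\cH$. We may therefore assume from now on that all messages are well-formed.

One more lemma collects the properties of the test in step~4. That~(\ref{eq:out}) is always a probability distribution is shown in the proof of Theorem~\ref{thm:prot}.

\begin{lem}\label{lem:test}
The test has the following properties.
\begin{enumerate}
\item[(a)] If $(u,v)\notin\cH$, then $\kappa\leq\epsilon$.
\item[(b)] Fix $(r,p)$ and $(u,\sigma,g)$, and let Bob be honest. The mean $\overline{\kappa}$ of $\kappa$ over $\tau$ does not depend on $y$, and $\overline{\kappa}\leq\epsilon$ if $u\notin\cU_r$. Likewise, fix $(r,p)$ and $(v,\tau,h)$, and let Alice be honest. The mean of $\kappa$ over $\sigma$ does not depend on $x$, and is at most $\epsilon$ if $v\notin\cV_r$.
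\item[(c)] For $u\in\cU_r$, $v\in\cV_r$, and uniform $p\in\cP_r$, the law of $(p|_{\xi_u=\sigma},\,p|_{\xi_v=\tau})$ depends only on $(u,v,\sigma,\tau)$, and not on $r$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
By the Schwartz--Zippel lemma~\cite{Sch}, two distinct polynomials over $\mathbb{F}_q$ of total degree at most $m$ agree on at most a fraction $m/q=\epsilon$ of all points.

(a) By~(\ref{eq:label}), the labels of $g|_{\xi_v=\tau}$ and $h|_{\xi_u=\sigma}$ at $[u,v]$ are $0$ and $1$. So these polynomials are distinct.

(b) Since Bob is honest, $h|_{\xi_u=\sigma}=p|_{\xi_u=\sigma,\,\xi_v=\tau}$. Averaging over $\tau$ makes $\xi_v$ uniform along with the other variables. Thus $\overline{\kappa}$ is the fraction of $\mathbb{F}_q^{\Omega\setminus\{u\}}$ on which $g$ agrees with $p|_{\xi_u=\sigma}$, and this does not involve $v$. If $u\notin\cU_r$, these two polynomials have labels $0$ and $1$ at $[u,*]$, so they are distinct. The second statement is proved in the same way, using the label at $[v,*]$.

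(c) Let $r'$ be another key with $u\in\cU_{r'}$ and $v\in\cV_{r'}$. The labels prescribed by $\cP_r$ and $\cP_{r'}$ agree on every pair that contains $u$ or $v$. For a pair $\{s,t\}$ that contains neither, consider
\[
(\xi_u-\sigma)(\xi_v-\tau)\prod_{j\notin\{u,v,s,t\}}\xi_j\ \in\ \cP .
\]
This polynomial has label $1$ at $[s,t]$ and label $0$ at every other pair, and it vanishes under both restrictions. Adding a suitable fixed linear combination of such polynomials is therefore a bijection from $\cP_r$ to $\cP_{r'}$ that preserves both restrictions.
\end{IEEEproof}

\begin{thm}\label{thm:prot}
If $f$ satisfies the support and span conditions, then {\bf CrossEval} is actively and passively secure.
\end{thm}

\begin{IEEEproof}
We use one observation repeatedly. Let $\nu$ be a distribution whose nonzero entries are at least $\delta$. Let $\lambda$ be a real vector that vanishes outside the support of $\nu$ and has $\|\lambda\|_1\leq\gamma$, and let $t\in[0,1]$. Then
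\begin{equation}\label{eq:absorb}
\nu+t\,(\lambda-\langle\lambda\rangle\nu)
\end{equation}
is a distribution, provided that $\lambda$ is a unit vector or $t\leq\epsilon$. Indeed, its entries always sum to one. In the first case it is a convex combination of distributions. In the second, the entries outside the support of $\nu$ stay zero, and the others change by at most $2\gamma\epsilon\leq\delta$.

\emph{(Correctness)} If $(u,v)\in\cH$, then $D(u,v)$ is a unit vector by Lemma~\ref{lem:enc}(c). Otherwise $\kappa\leq\epsilon$ by Lemma~\ref{lem:test}(a). In both cases, Lemma~\ref{lem:enc}(a) and the observation show that~(\ref{eq:out}) is a distribution, so step~5 is well defined. In an honest execution, $\kappa=1$ and $D=e_{f(x,y)}$, so $W=f(x,y)$.

\emph{(Security against Alice)} No message is sent to Alice. Her output $O$ and her messages $(r,p)$ and $(u,\sigma,g)$ are therefore generated from her input alone, independently of $\tau$. Condition on all of them. Let $S$ be the class of $u$, write $\lambda:=\lambda_{r,u}$, and let $\overline{\kappa}$ be as in Lemma~\ref{lem:test}(b). Define
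\[
\theta:=Q_S+\overline{\kappa}\,(\lambda-\langle\lambda\rangle Q_S).
\]
This vector does not depend on $y$. It has the form~(\ref{eq:absorb}), where $\lambda$ is a unit vector if $u\in\cU_r$, and $\overline{\kappa}\leq\epsilon$ otherwise. So $\theta$ is a distribution on $S$.

Let Bob have input $y$, of class $T$. The vector $D=D(u,v(r,y))$ does not depend on $\tau$, and $\langle D\rangle=\langle\lambda\rangle$ by Lemma~\ref{lem:enc}(d). Averaging~(\ref{eq:out}) over $\tau$, and applying Lemmas~\ref{lem:fallback} and~\ref{lem:enc}(d), we find that the conditional law of $W$ is
\[
\mu_{ST}+\overline{\kappa}\,(D-\langle\lambda\rangle\mu_{ST})=\sum_{\overline{x}\in S}\theta(\overline{x})\,e_{f(\overline{x},y)} .
\]
The ideal attack runs Alice's algorithm, keeps its output as $\overline{O}$, computes $\theta$ from its messages, and draws $\overline{X}\sim\theta$. Then $(\overline{O},f(\overline{X},y))$ has exactly the law of $(O,W)$.

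\emph{(Security against Bob)} Bob receives only $(r,p)$, which is independent of $x$ and $\sigma$. The ideal attack draws $(r,p)$ itself and runs Bob's algorithm to obtain his output and his message $(v,\tau,h)$. Let $T$ be the class of $v$, and let $\overline{\kappa}$ now be the mean of $\kappa$ over $\sigma$. The attack draws $\overline{Y}$ from
\[
R_T+\overline{\kappa}\,(\lambda_{r,v}-\langle\lambda_{r,v}\rangle R_T).
\]
By Lemma~\ref{lem:test}(b) and the observation, this is a distribution that does not depend on $x$. Averaging~(\ref{eq:out}) over $\sigma$, and applying Lemmas~\ref{lem:fallback} and~\ref{lem:enc}(d) as before, shows that $f(x,\overline{Y})$ has the conditional law of $W$.

\emph{(Security against Charlie)} Charlie sends nothing, so his output is a randomized function of $(u,\sigma,g,v,\tau,h)$. By Lemma~\ref{lem:enc}(b), the law of $(u,v,\sigma,\tau)$ depends only on $f(x,y)$. By Lemma~\ref{lem:test}(c), the law of $(g,h)$ given $(x,y,r,\sigma,\tau)$ depends only on $(u,v,\sigma,\tau)$. Hence the law of everything he receives depends only on $f(x,y)$.

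\emph{(Passive security)} Alice's view is determined by her input and her own coins. Bob's view is determined by $y$ and $(r,p,\tau)$, whose law does not depend on the inputs. Charlie's view was treated in the preceding paragraph.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Feasibility of Boolean Functions, Latin Squares, and Distances}\label{sec:ex}

For several natural families, the conditions of Theorem~\ref{thm:main} take a simple form. Feasibility again refers to finite protocols, and by that theorem each statement below holds both with and without broadcast.

\begin{prop}\label{prop:bool}
A function with values in $\{0,1\}$ is feasible if and only if it depends on at most one argument, or there are independent random variables $X$ and $Y$ with full supports such that
\[
I(f(X,Y);X)=I(f(X,Y);Y)=0 .
\]
\end{prop}

\begin{IEEEproof}
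If $f$ depends on at most one argument, the party holding that argument can send the value to Charlie. Assume that $f$ depends on both. Then some row and some column contain both values, so there is one row class and one column class. If $f$ is feasible, Lemma~\ref{lem:fallback} supplies the laws of $X$ and $Y$.

Conversely, let the column vectors $Q$ and $R$ be such laws, and let $\pi:=\Pr[f(X,Y)=1]$. Write $\mathbf{j}$ for an all-one column vector of the appropriate length, $J:=\mathbf{j}\mathbf{j}^{\top}$, and $E:=F_1-\pi J$. Then $J$ and $E$ form a basis of $\cF$, and the hypothesis says that $ER=0$ and $Q^{\top}E=0$.

The positive matrix $P:=RQ^{\top}$ satisfies $EP=0$, $PE=0$, and $JPJ=J$. So $P\in\cG$, which gives (A). Now take a matrix $E^-$ with $EE^-E=E$, and put
\[
G:=(\mathrm{Id}-R\,\mathbf{j}^{\top})\,E^-\,(\mathrm{Id}-\mathbf{j}\,Q^{\top}).
\]
Then $JG=0$, $GJ=0$, and $EGE=E$, so $G\in\cG$. The matrix $GE$ is a nonzero idempotent, so $\tr(GE)>0$. Together with $\tr(PJ)=1$ and $\tr(GJ)=\tr(PE)=0$, this gives (B).
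\end{IEEEproof}

Thus AND is infeasible, as is every Boolean function that depends on both arguments and has a constant row or column. On the other hand, uniform inputs show that every Boolean function of $x-y$ in a finite abelian group is feasible. For example, Charlie can learn whether the Hamming distance exceeds a given threshold, and nothing more.

The remaining positive results come from symmetry. Suppose that a finite group acts on $\cX$ and on $\cY$, and that the level sets of $f$ are exactly the orbits on $\cX\times\cY$. If $(X',Y')$ has an invariant distribution, then the law of $(f(x,Y'),f(X',y))$ is unchanged when a group element is applied to $(x,y)$. So every invariant distribution is neutral. The uniform distribution on $\cX\times\cY$ gives the support condition, and the uniform distributions on the level sets give the span condition. Every such \emph{orbit function} is therefore feasible.

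\begin{prop}\label{prop:latin}
Let the table of $f$ be a Latin square. Then $f$ is feasible if and only if relabeling its rows, columns, and values turns it into the multiplication table of a group.
\end{prop}

\begin{IEEEproof}
Group multiplication is the orbit function of the action $(x,y)\mapsto(xk^{-1},ky)$, so it is feasible.

Conversely, let $f$ be a feasible Latin square of order $n$. Each $F_z$ is a permutation matrix. By (B), $\dim\cG\geq n=\dim\cF$. For each $b\in\cZ$, the injective map $G\mapsto F_bGF_b$ from $\cG$ to $\cF$ is therefore onto. Taking the preimage of $F_b$ shows that $F_b^{-1}\in\cG$. Hence every product $F_aF_b^{-1}F_c$ is a permutation matrix in $\cF$. It must equal some $F_z$, because the matrices $F_z$ have disjoint supports of size $n$.

Relabel the columns so that one of the matrices $F_b$ is the identity. The $n$ matrices $F_z$ are then closed under multiplication, so they form a permutation group. Their sum is the all-one matrix, so for each $(x,y)$ exactly one element carries $y$ to $x$, namely $F_{f(x,y)}$. The action is thus regular. Identifying rows, columns, and values with the group gives $f(x,y)=xy^{-1}$, and it remains to relabel $y$ as $y^{-1}$.
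\end{IEEEproof}

The uniform distribution is neutral for every Latin square. Since there are Latin squares of order five that are not relabeled group tables, the span condition cannot be dropped from Theorem~\ref{thm:main}.

Finally, we return to the two functions considered in~\cite{WIR}. For alphabets of prime-power size, the first statement below was proved there.

\begin{prop}\label{prop:dist}
Let $n\geq1$, $s\geq2$, and $\cX=\cY=\{0,\dots,s-1\}^n$. The Hamming distance is feasible. The quadratic distance $\sum_i(x_i-y_i)^2$ is feasible if and only if $s=2$.
\end{prop}

\begin{IEEEproof}
The Hamming distance is the orbit function of the group that permutes the coordinates and, separately in each coordinate, the symbols. For $s=2$ the two distances coincide.

Let $s\geq3$, and consider the quadratic distance. Every row and every column contains the value $0$, so there is one row class and one column class. If the function were feasible, Lemma~\ref{lem:fallback} would force every row to contain every value. But the value $n(s-1)^2$ occurs in the row $x=(0,\dots,0)$ and not in the row $x=(1,\dots,1)$.
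\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
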